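\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{Optimal Rates for Federated Actor-Critic\\ across Heterogeneous Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated reinforcement learning, $N$ agents in different environments train one policy without exchanging their samples. The single-loop federated actor-critic of Zhu and Gong reduces the squared gradient norm at rate $(NK)^{-1/2}$, down to a floor caused by heterogeneity and critic error. Variance-reduced policy gradient methods remove the floor and reach accuracy $\eps$ with $O(\eps^{-3/2}/N)$ samples per agent. We propose \emph{Replay Federated Actor-Critic} (RFAC). For finite state and action spaces it needs $\tilde O(\eps^{-1}/N+\eps^{-1/2})$ Markovian samples per agent, with polynomial dependence on the size of the spaces. It has no floor and needs no condition on heterogeneity, mixing, coverage or importance weights. A second method improves the exponent $3/2$ for every finite action set and an arbitrary state space. We also prove that the term $\eps^{-1}/N$ is optimal, and that $\eps^{-3/2}/N$ is optimal, up to logarithms, among bounds independent of the size of the spaces. These lower bounds hold in the ordinary MDP interaction model, where the optimality of $\eps^{-3/2}$ was open even for one agent.
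\end{abstract}

\section{Introduction}

Policy gradient methods improve a parameterized policy by following an average of score functions weighted by action values \citep{sutton}. Actor-critic (AC) methods obtain those values from a learned critic. Since the return is not concave, the usual goal is an \emph{$\eps$-stationary} parameter, meaning $\|\nabla J(\theta)\|_2^2\le\eps$.

In federated reinforcement learning (FRL), $J$ is the average return of one policy over the environments of $N$ agents. For this objective, \citet{sfac} introduced Single-loop Federated Actor Critic (SFAC). Up to constants and higher-order step-size terms, their main theorem bounds the mean squared gradient after $K$ iterations by
\begin{equation}\label{sfac}
\frac1{\sqrt{NK}}+\frac1M+\kappa^2+\xi_{\rm critic}.
\end{equation}
Here $M$ is the actor's batch size, $\kappa$ measures heterogeneity, and $\xi_{\rm critic}$ is the approximation error of a linear critic. The last three terms do not decrease with $K$.

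The best rate we know of for this objective is $O(\eps^{-3/2}/N)$ samples per agent, obtained without a critic by \citet{momentum}. The exponent $3/2$ is often believed to be optimal, but the available lower bounds concern oracle models and do not apply to a learner that interacts with an MDP \citep{defpg}. For one agent, \citet{reuse} reach $\tilde O(\eps^{-1})$ by assuming a uniform bound on the variance of importance weights. That assumption fails for unconstrained softmax policies.

This paper works only with a bounded, Lipschitz score function. Write $Z=|S||A|$ for the number of state-action pairs, $d$ for the dimension of $\theta$, and $\gamma$ for the discount factor. Our contributions are the following; see also Table~\ref{tab}.

\begin{itemize}
\item \textbf{RFAC algorithm.} Each agent keeps a private critic that replays stored transitions. It interacts with its environment only when these do not suffice to evaluate the current policy. Agents send one vector in $\R^d$ per round.
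\item \textbf{Faster rates.} RFAC needs $\tilde O(Z^2/(N\eps)+Z^3/\sqrt\eps)$ transitions per agent under arbitrary heterogeneity (Theorem~\ref{main}). For arbitrary state spaces, a second method improves $\eps^{-3/2}/N$ by the factor $\min\{1,d^2\eps\}^\beta$, where $\beta>0$ depends only on $\gamma$ and $|A|$ (Theorem~\ref{large}).
\item \textbf{Lower bounds.} Every algorithm needs $\tilde\Omega(\min\{Z^{1/4}\eps^{-1},\eps^{-3/2}\}/N)$ transitions per agent, even on two-state instances that satisfy all the assumptions of SFAC (Theorem~\ref{lower}).
\end{itemize}

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{lcllc}
\hline
Reference & Agents & Further conditions & Samples per agent & Floor\\
\hline
\citet{sfac} & $N$ & bounded heterogeneity, mixing & $\eps^{-2}/N$ batches & yes\\
\citet{momentum} & $N$ & bounded IW variance, or Hessians & $\eps^{-3/2}/N$ & no\\
\citet{defpg} & 1 & none & $\eps^{-3/2}$ & no\\
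\citet{reuse} & 1 & bounded IW variance & $\eps^{-1}$ & no\\
\hline
Theorem~\ref{main} & $N$ & finite $S$ and $A$ & $Z^2\eps^{-1}/N+Z^3\eps^{-1/2}$ & no\\
Theorem~\ref{large} & $N$ & finite $A$ & $\min\{1,d^2\eps\}^{\beta}\eps^{-3/2}/N$ & no\\
Theorem~\ref{lower} (lower bound) & $N$ & any algorithm & $\min\{Z^{1/4}\eps^{-1},\eps^{-3/2}\}/N$ & --\\
\hline
\end{tabular}
\caption{Cost of reaching $\|\nabla J\|_2^2\le\eps$ with a smooth policy class, omitting logarithms and horizon factors. IW stands for importance weight. For earlier work only the dependence on $\eps$ and $N$ is shown.}\label{tab}
\end{table}

\section{Related Works}

\noindent\textbf{Actor-critic and policy gradient algorithms.}
Single-timescale AC reaches stationarity, up to critic error, with $\tilde O(\eps^{-2})$ samples \citep{chenzhao}. \citet{dong} obtain the variance-reduced rate on one Markovian trajectory, with a residual floor. \citet{defpg} obtain $O(\eps^{-3/2})$ by defensive importance sampling. Sharp bounds on the value gap are known for AC in a single tabular MDP \citep{kumar,hamza}. They use structure that an average of returns lacks: for example, the best common policy may have to be stochastic \citep{labbi}.

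\smallskip\noindent\textbf{Reuse of samples.}
Besides \citet{reuse}, the closest fast rate is that of \citet{ni}, who estimate policy gradients from offline data under coverage and completeness conditions. Reading stored transitions from one queue per state-action pair is the idea of the evaluator of \citet{mandel}. Our critic is a fractional, layered version of it, combined with a rule for collecting new data. The method of Theorem~\ref{large} combines three known tools: the reusable random trajectories of \citet{kmn}, recursive variance reduction \citep{sarah,spider}, and the defensive weights of \citet{defpg}. Its gain comes from applying them to different parts of the horizon.

\smallskip\noindent\textbf{Federated reinforcement learning.}
\citet{jin} studied FRL with heterogeneous environments. Policy gradient methods without heterogeneity bias are given by \citet{momentum} and \citet{fastfed}; the fast rates of the latter require gradient domination. \citet{personal} analyze federated AC with personalized policies, which is a different objective from ours.

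\smallskip\noindent\textbf{Lower bounds.}
\citet{arjevani} prove the $\eps^{-3/2}$ bound for stochastic gradient oracles. \citet{defpg} prove it in a policy optimization model that hides states and actions and lets rewards depend on $\theta$. \citet{cesani} bound the cost of a small value gap under gradient domination. Our construction uses sequentially revealed information, as in \citet{carmon}, and periodic extension, as in \citet{hz}. It must also be realized by a known policy class and tolerate a learner that chooses actions freely.

\section{Preliminaries}

\subsection{MDPs in Heterogeneous Environments}
The agents share a state space $S$, a finite action set $A$ and a discount factor $\gamma\in(0,1)$. Put $\Gamma=1/(1-\gamma)$. Except in Theorem~\ref{large}, $S$ is finite. Agent $i$ has an unknown kernel $P_i$, initial law $\eta_i$ and reward function $r_i(s,a,s')\in[0,1]$. No relation between different agents' environments is assumed. An agent can take a transition or restart from $\eta_i$. From now on, $K$ counts transitions per agent.

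\subsection{Policy Gradient for the Mixture Environment}
As in \citet{sfac}, the objective for $\theta\in\R^d$ is
\[
J(\theta)=\frac1N\sum_{i=1}^NJ_i(\theta),\qquad
J_i(\theta)=(1-\gamma)\,\E_{i,\pi_\theta}\sum_{t\ge1}\gamma^{t-1}r_t\in[0,1].
\]
Write $x=(s,a)$, $\psi_\theta(x)=\nabla\log\pi_\theta(a|s)$ and $\Psi_t=\sum_{h\le t}\psi_\theta(x_h)$. Then
\begin{equation}\label{pg}
\nabla J_i(\theta)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\E_{i,\pi_\theta}[r_t\Psi_t].
\end{equation}
Unmarked norms are Euclidean.

\subsection{Markovian Sampling}
RFAC samples from the chain used by the actors of SFAC: after each transition, the agent restarts with probability $1-\gamma$. An \emph{episode} is the stretch between two restarts. Its $h$-th transition produces a \emph{record} $(r_h,s_{h+1})$, where we write $s_{h+1}=\dagger$ if the episode ends there. Let $\nu_h^{i,\pi}(x)$ be the probability that an episode of agent $i$ under $\pi$ reaches step $h$ and has $x_h=x$.

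\section{Replay Federated Actor-Critic}

RFAC has a depth $H$, a resolution $n$ and a tolerance $b$. We describe one agent and drop its index. The agent stores the empirical law $\hat\eta$ of its first $n$ initial states. For each $h\le H$ and pair $x$, it also stores the list of records $(r_{h,x,j},s_{h,x,j})$, $j\le D_{h,x}$, observed from $x$ at step $h$, in order of arrival. Lists are never cleared.

\smallskip\noindent\textbf{Local critic.}
Each record can carry probability mass at most $1/n$. A mass $y$ is spread over the front of a list using the weights
\[
w_j(y)=\min\{1/n,\ (y-(j-1)/n)_+\},\qquad \sum_{j\le D}w_j(y)=\min\{y,D/n\}.
\]
Given a policy $\pi$, a forward pass computes $\hat\nu_1(s,a)=\hat\eta(s)\pi(a|s)$ and
\begin{equation}\label{forward}
\hat\nu_{h+1}(s,a)=\pi(a|s)\sum_x\sum_{j\le D_{h,x}}w_j(\hat\nu_h(x))\,\one\{s_{h,x,j}=s\}.
\end{equation}
The mass for which no record is available is the \emph{deficit}
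\begin{equation}\label{deficit}
\Delta=\sum_{h\le H}\sum_x\big(\hat\nu_h(x)-D_{h,x}/n\big)_+.
\end{equation}
A backward pass averages temporal difference targets with the same weights. Set $V_{H+1}=0$, $V_h(\dagger)=0$ and $0/0=0$, and let
\begin{equation}\label{backward}
Q_h(x)=\sum_{j\le D_{h,x}}\frac{w_j(\hat\nu_h(x))}{\hat\nu_h(x)}\big(r_{h,x,j}+V_{h+1}(s_{h,x,j})\big),\qquad
V_h(s)=\sum_a\pi(a|s)Q_h(s,a).
\end{equation}

\noindent\textbf{Federated actor.}
For $\pi=\pi_\theta$, the agent reports
\begin{equation}\label{actor}
\hat g(\theta)=(1-\gamma)\sum_{h\le H}\sum_x\hat\nu_h(x)Q_h(x)\psi_\theta(x).
\end{equation}
Given the policy and its scores, (\ref{forward})--(\ref{actor}) take $O(H(n+Z)+Zd)$ operations. Algorithm~\ref{alg} gives the whole method.

\begin{algorithm}[h]
\caption{Replay Federated Actor-Critic (RFAC)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta_0$, accuracy $\eps$, step size $\alpha$, parameters $H,n,b$
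\STATE Each agent runs $n$ episodes with $\pi_{\theta_0}$ and stores $\hat\eta$ and the records
\FOR{$k=0,1,\dots$}
\FOR{each agent $i$ \textbf{in parallel}}
\WHILE{the deficit (\ref{deficit}) of $\pi_{\theta_k}$ exceeds $b$}
\STATE Run one episode with $\pi_{\theta_k}$ and append its records
\ENDWHILE
\STATE Send $\hat g^i(\theta_k)$, computed by (\ref{actor})
\ENDFOR
\STATE The server forms $g_k=\frac1N\sum_i\hat g^i(\theta_k)$
\STATE If $\|g_k\|\le\frac34\sqrt\eps$, \textbf{return} $\hat\theta=\theta_k$; otherwise broadcast $\theta_{k+1}=\theta_k+\alpha g_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{A method for large state spaces.}
When $S$ cannot be enumerated, we drop the critic and replay only the first $h$ steps. Here a \emph{trajectory} consists of $H\ge h$ steps without restart, run by a uniformly random agent. Define
\[
X_\theta=(1-\gamma)\sum_{t\le h}\gamma^{t-1}r_t\Psi_t\prod_{l\le t}\big(|A|\pi_\theta(a_l|s_l)\big),\qquad
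Y_\theta=(1-\gamma)\sum_{h<t\le H}\gamma^{t-1}r_t\Psi_t,
\]
\[
p_\theta=\prod_{t\le H}\pi_\theta(a_t|s_t),\qquad
U_{\theta,\theta'}=\frac{2(p_\theta Y_\theta-p_{\theta'}Y_{\theta'})}{p_\theta+p_{\theta'}}.
\]
Draw $n$ trajectories with uniformly random actions once, and let $\bar X_\theta$ be the mean of $X_\theta$ over them. Fix a period $q$. If $q$ divides $k$, let $y_k$ be the mean of $Y_{\theta_k}$ over $n_1$ fresh trajectories of $\pi_{\theta_k}$. Otherwise let $y_k-y_{k-1}$ be the mean of $U_{\theta_k,\theta_{k-1}}$ over $n_2$ fresh trajectories, each following $\pi_{\theta_k}$ or $\pi_{\theta_{k-1}}$ according to a fair coin. The server updates
\begin{equation}\label{variant}
\theta_{k+1}=\theta_k+\alpha v_k,\qquad v_k=\bar X_{\theta_k}+y_k,
\end{equation}
and returns a uniformly chosen iterate $\hat\theta$. Agents again send only vectors in $\R^d$.

\section{Convergence Analysis for RFAC}

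We use parts (i) and (ii) of Assumption~2 of \citet{sfac}, and none of their other numbered assumptions.

\begin{assumption}\label{ass}
The policy $\pi_\theta(a|s)$ is positive and differentiable in $\theta$. For all $x,\theta,\theta'$, we have $\|\psi_\theta(x)\|\le C_\psi$ and $\|\psi_\theta(x)-\psi_{\theta'}(x)\|\le L_\psi\|\theta-\theta'\|$.
\end{assumption}

For a confidence level $\delta\in(0,1)$, set
\begin{gather*}
L=\Gamma L_\psi+2\Gamma^2C_\psi^2,\qquad B=(1-\gamma)H^2,\\
\Lambda=Z\log(6Hn)+\log(4NHZ/\delta),\qquad b=4H^2Z\Lambda/n.
\end{gather*}
We first bound the error and the cost of the critics.

\begin{proposition}\label{critic}
Under Assumption~\ref{ass}, the following holds with probability at least $1-\delta$. In every round of Algorithm~\ref{alg},
\begin{equation}\label{error}
\|g_k-\nabla J(\theta_k)\|\le C_\psi\left(\gamma^H(H+\Gamma)+2B\sqrt{\frac{H\Lambda}{Nn}}+\frac{12BH^3Z\Lambda}{n}\right).
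\end{equation}
Moreover, each agent takes at most $19\Gamma nH\Lambda$ transitions during the entire run.
\end{proposition}

\begin{remark}
The three terms come from truncation, sampling noise and the deficit. The noise is averaged over agents, and the deficit is of lower order in $n$. Neither the error nor the cost depends on the number of actor updates.
\end{remark}

\begin{theorem}\label{main}
Suppose Assumption~\ref{ass} holds and $0<\eps\le C_\psi^2$. Take $\alpha=1/L$, and let $H$ and then $n$ be the least positive integers with
\[
C_\psi\gamma^H(H+\Gamma)\le\frac{\sqrt\eps}{16},\qquad
n\ge\frac{1024C_\psi^2B^2H\Lambda}{N\eps}+\frac{96C_\psi BH^3Z\Lambda}{\sqrt\eps}.
\]
With probability at least $1-\delta$, RFAC stops within $11L/\eps+1$ rounds, every update increases $J$, the output satisfies $\|\nabla J(\hat\theta)\|^2\le\eps$, and each agent takes at most
\[
K=\tilde O\left(\frac{C_\psi^2\Gamma^5Z^2}{N\eps}+\frac{C_\psi\Gamma^6Z^3}{\sqrt\eps}\right)
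\]
transitions. Here $\tilde O$ hides absolute constants and powers of $\log(2NZ\Gamma C_\psi^2/(\eps\delta))$.
\end{theorem}

\begin{remark}
For fixed $\gamma$ and $C_\psi$, Theorem~\ref{main} replaces (\ref{sfac}) by
\[
\tilde O\left(\frac{Z^2}{NK}+\frac{Z^6}{K^2}\right).
\]
The speedup is linear for $N\lesssim C_\psi/(\Gamma Z\sqrt\eps)$. For a bound in expectation, abort when either budget is exceeded and take $\delta=\eps/(\Gamma C_\psi)^2$. Since $\|\nabla J\|\le\Gamma C_\psi$, this gives $\E\|\nabla J(\hat\theta)\|^2\le2\eps$.
\end{remark}

Theorem~\ref{main} improves on $\eps^{-3/2}/N$ once $\eps$ is small relative to $Z$. The next bound does not involve $|S|$.

\begin{theorem}\label{large}
Suppose Assumption~\ref{ass} holds, $S$ is arbitrary, $|A|\ge2$ and $0<\eps\le1/2$. Let
\[
\beta=\min\left\{\frac12,\frac{\log(1/\gamma)}{\log|A|}\right\}.
\]
With suitable parameters, $\lceil8L/\eps\rceil$ rounds of (\ref{variant}) give $\E\|\nabla J(\hat\theta)\|^2\le\eps$. The expected number of transitions per agent is
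\[
\tilde O\left(\frac{\min\{1,d^2\eps\}^{\beta}}{N\eps^{3/2}}\right),
\]
where $\tilde O$ hides powers of $\log(1/\eps)$ and constants depending only on $\gamma,C_\psi,L_\psi$.
\end{theorem}

In the lower bounds, the algorithm knows the policy class, observes states, actions and rewards, chooses any actions it likes, and has unlimited communication and computation.

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ with the following property. For every $\gamma,N,K$ and every integer $2\le T\le(NK)^{1/3}$, there is a policy class with
\[
|S|=2,\qquad |A|\le CT^4\log T,\qquad d\le C\log T,\qquad C_\psi=L_\psi=1
\]
such that, for every algorithm using at most $K$ transitions per agent, some environment common to all agents gives
\[
\Pr\left(\|\nabla J(\hat\theta)\|^2\ge\frac{c\,T}{NK\log^{22}T}\right)\ge\frac12.
\]
\end{theorem}

\begin{remark}
Taking $T=2$ shows that the rate $1/(NK)$ of Theorem~\ref{main} is optimal. Taking $T=\lfloor(NK)^{1/3}\rfloor$ shows that, up to logarithms, no bound independent of $Z$ can beat $(NK)^{-2/3}$, even if it depends polynomially on $d$. So a power of $Z$ in Theorem~\ref{main} is unavoidable. The hard environments mix in one step, have $\kappa=0$, and have $\xi_{\rm critic}=0$ with a single constant feature. The additional assumptions of SFAC therefore do not help.
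\end{remark}

\begin{corollary}\label{cor}
Fix $\gamma$ and $|A|\ge2$ with $\beta<1/2$. A guarantee that holds for all finite state spaces needs $\tilde\Omega(\eps^{-3/(2+8\beta)}/N)$ transitions per agent, even for $d=O(\log(1/\eps))$. Hence the best possible reduction of the exponent $3/2$ lies between $\beta$ and $6\beta$.
\end{corollary}

\subsection{Proof Sketch}

\noindent\textbf{Adaptivity.}
The server's policies depend on all agents' data, and they determine which data are collected next. Ordinary empirical averages can therefore have biases that do not cancel across agents. In (\ref{forward}), the number of records read is set by the mass that reaches a list. If the lists were infinite, the estimate would be a fixed random function of the policy, unbiased and independent across agents. We prove uniform concentration for this \emph{ideal replay}. The actual estimate differs from it by a multiple of the observable deficit.

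\smallskip\noindent\textbf{Sample cost.}
A large deficit implies that the current policy visits some list often compared with its length. Running that policy increases a harmonic potential, which is bounded by $HZ(1+\log n)$. This argument takes the place of a coverage assumption.

\smallskip\noindent\textbf{Lower bound.}
We hide $T$ keys of $O(\log T)$ bits each. An action that contains one key gives weak hints about the neighboring keys, so the keys must essentially be learned in order. The policy class is built so that every approximately stationary point, including minima and saddles, reveals the last key.

\section{Conclusion}
For finite MDPs of fixed size, the optimal leading rate for the heterogeneous federated objective is $1/(NK)$, up to logarithms, and an actor with local replay critics attains it. The optimal rate independent of size is $(NK)^{-2/3}$. Unlike SFAC, RFAC stores its transitions and recomputes a tabular critic in each round. We have not optimized its horizon dependence, and we do not improve on $O(1/\eps)$ communication rounds. The best power of $Z$ in the leading term lies between $1/4$ and $2$ and remains open.

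\newpage
\section{Supplementary Materials}

\subsection{Key Lemmas}

\begin{lemma}[Smoothness; standard]\label{smooth}
We have $\|\nabla J\|\le\Gamma C_\psi$, and $\nabla J$ is $L$-Lipschitz. The sum of the terms $t>H$ in (\ref{pg}) has norm at most $C_\psi\gamma^H(H+\Gamma)$.
\end{lemma}
\begin{proof}
The first $t$ steps have density $p_\theta=\prod_{h\le t}\pi_\theta(a_h|s_h)$ with respect to a measure independent of $\theta$. Also $\nabla p_\theta=p_\theta\Psi_t$ and $\|\Psi_t\|\le tC_\psi$. Integrating along a segment gives $\int|p_\theta-p_{\theta'}|\le tC_\psi\|\theta-\theta'\|$. So $\E[r_t\Psi_t]$ has norm at most $tC_\psi$ and is $(tL_\psi+t^2C_\psi^2)$-Lipschitz. Under the weights $(1-\gamma)\gamma^{t-1}$, the sums of $t$, $t^2$ and $t\one\{t>H\}$ are $\Gamma$, $(1+\gamma)\Gamma^2$ and $\gamma^H(H+\Gamma)$.
\end{proof}

\noindent\textbf{Infinite lists.}
For every $(i,h,x)$, draw in advance an infinite i.i.d.\ sequence of records from the true law, independently across $(i,h,x)$. Let the $j$-th visit of agent $i$ to $(h,x)$ reveal the $j$-th record. Initial states and steps beyond $H$ use separate randomness. This does not change the law of the algorithm, and the stored lists are always prefixes of the infinite ones. The \emph{ideal replay} of $\pi$ is (\ref{forward}) with all $D_{h,x}=\infty$. Denote its masses by $\bar\nu_h^\pi$. Ideal replays of different agents are independent.

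\smallskip\noindent\textbf{Replay chains.}
A replay defines a Markov chain. It starts from $\hat\eta$ and draws actions from $\pi$. At $(h,x)$ it emits record $j\le D_{h,x}$ with probability $w_j(\hat\nu_h(x))/\hat\nu_h(x)$, and emits $(0,\dagger)$ with the remaining probability. It stops at $\dagger$ or after step $H$. Its visit probabilities are $\hat\nu_h$ and its action values are $Q_h$.

Write $\hat E^\pi$, $\bar E^\pi$ and $E^\pi$ for expectation over a path of the actual replay chain, the ideal replay chain, and a true episode cut after $H$ steps. For $f\in[-1,1]^{S\times A}$, define on paths
\[
F_f=(1-\gamma)\sum_{h\le t}f(x_h)r_t,\qquad |F_f|\le B,
\]
where both indices range over the steps of the path. Let $v$ be a unit vector and $f=\langle v,\psi_\theta\rangle/C_\psi$. If $\nabla J_i^H$ denotes the sum of the terms $t\le H$ in (\ref{pg}), then
\begin{equation}\label{dual}
\langle v,\hat g^i(\theta)\rangle=C_\psi\hat E_i^{\pi_\theta}F_f,\qquad
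\langle v,\nabla J_i^H(\theta)\rangle=C_\psi E_i^{\pi_\theta}F_f.
\end{equation}

\begin{lemma}[Stability]\label{stable}
Fix the infinite lists and any lengths $D_{h,x}$. Suppose $\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1\le\rho$, and let $\Delta$ be the deficit of $\pi$. For every path function with $|F|\le B$,
\[
|\hat E^\pi F-\bar E^{\pi'}F|\le B(2H\Delta+3H^2\rho),\qquad
\hat\nu_h^\pi(x)\le\bar\nu_h^{\pi'}(x)+H\rho.
\]
The true path laws under $\pi$ and $\pi'$ are within $H\rho$ in $\ell_1$.
\end{lemma}
\begin{proof}
Let $e_h=\|\hat\nu_h^\pi-\bar\nu_h^{\pi'}\|_1$, and let $\Delta_h$ be the part of $\Delta$ from step $h$. Each $w_j$ is nondecreasing, so $\sum_{j\ge1}|w_j(y)-w_j(y')|=|y-y'|$. The weights placed on the records of step $h$ by the two replays thus differ by at most $e_h+\Delta_h$ in $\ell_1$. Hence $e_1\le\rho$ and $e_{h+1}\le e_h+\Delta_h+\rho$, which gives
\begin{equation}\label{eh}
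e_h+\Delta_h\le\Delta+H\rho.
\end{equation}
Monotonicity of the weights also gives $\hat\nu_h^\pi\le\bar\nu_h^\pi$ by induction. Applying (\ref{eh}) with infinite lengths, where the deficit is zero, proves the second inequality.

The $\ell_1$ distance between two path laws is at most the sum of the $\ell_1$ distances between their successive kernels, averaged under the first law. The action draws contribute at most $H\rho$, which also proves the last claim. Let $\hat P,\bar P$ be the record kernels at $(h,x)$, and $\hat\nu,\bar\nu$ the masses there. Then
\[
\hat\nu\|\hat P-\bar P\|_1\le\|\hat\nu\hat P-\bar\nu\bar P\|_1+|\hat\nu-\bar\nu|.
\]
Summing over $x$, and counting the mass $\Delta_h$ sent to $(0,\dagger)$, gives at most $(e_h+2\Delta_h)+e_h$. By (\ref{eh}), the total distance is at most $H\rho+2H(\Delta+H\rho)$.
\end{proof}

\begin{lemma}[Concentration of the ideal replay]\label{conc}
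Fix $\pi$, a path function with $|F|\le B$, and a triple $(i,h,x)$. Each of the following fails with probability at most $e^{-\Lambda}$:
\begin{align}
\frac1N\sum_{i'=1}^N\big(\bar E_{i'}^\pi F-E_{i'}^\pi F\big)&\le2B\sqrt{H\Lambda/(Nn)},\label{add}\\
\bar\nu_h^{i,\pi}(x)&\le2\nu_h^{i,\pi}(x)+2H\Lambda/n.\label{mult}
\end{align}
\end{lemma}
\begin{proof}
Consider one agent. Treat the draw of the initial state as step $0$, with one list of $n$ entries, each of weight $1/n$. For $0\le k\le H+1$, let $M_k$ be the mean of $F$ under the chain that uses the ideal replay at steps below $k$ and the true law from step $k$ on. Thus $M_0=E^\pi F$ and $M_{H+1}=\bar E^\pi F$.

Condition on the lists of steps below $k$. This fixes the weights $w_{x',j}=w_j(\bar\nu_k(x'))$. It also fixes the mean $\phi_{x'}(y)$ of $F$ given $x_k=x'$ and record $y$ at step $k$, which is the same in chains $k$ and $k+1$. The records $Y_{x',j}$ of step $k$ are still independent with their true laws, and
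\begin{equation}\label{mart}
M_{k+1}=R_k+\sum_{x',j}w_{x',j}\phi_{x'}(Y_{x',j}),\qquad
M_k=R_k+\sum_{x',j}w_{x',j}\E\phi_{x'}(Y_{x',j}).
\end{equation}
Here $R_k$ is the contribution of paths that end before step $k$.

Since $|\phi|\le B$ and $\sum w_{x',j}^2\le1/n$, Hoeffding's lemma bounds the conditional mean of $e^{\lambda(M_{k+1}-M_k)}$ by $e^{\lambda^2B^2/(2n)}$. Multiplying over $H+1\le2H$ steps and $N$ independent agents gives $e^{\lambda^2B^2HN/n}$. Chernoff's bound yields (\ref{add}).

For (\ref{mult}), use (\ref{mart}) with $F=\one\{x_h=x\}$. Then $M_0=\nu_h(x)$ and $M_h=\bar\nu_h(x)$. For $k<h$ we have $R_k=0$ and $nw_{x',j}\phi_{x'}\in[0,1]$. So for $\lambda\ge0$ the conditional mean of $e^{\lambda nM_{k+1}}$ is at most $\exp((e^\lambda-1)nM_k)$. Put $\lambda_k=1/(2H-h+k)$. Since $e^{1/a}-1\le1/(a-1)$ for $a>1$, we have $e^{\lambda_{k+1}}-1\le\lambda_k$. Iterating gives
\[
\E e^{n\bar\nu_h(x)/(2H)}\le e^{\lambda_0n\nu_h(x)}\le e^{n\nu_h(x)/H},
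\]
and Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{critic}}
Let $\rho=1/(Hn)$. The set of all stationary policies has a $\rho$-net of size at most $(3Hn)^Z$ in the metric of Lemma~\ref{stable}. By the choice of $\Lambda$, with probability at least $1-\delta/2$ every policy in the net satisfies (\ref{mult}) for all $(i,h,x)$, and satisfies (\ref{add}) for all $F_f$ with $f\in\{\pm1\}^{S\times A}$. By linearity, (\ref{add}) then holds for all $f\in[-1,1]^{S\times A}$. Call this event $\mathcal G$.

\smallskip\noindent\textbf{Gradient error.}
Let $\pi=\pi_{\theta_k}$, and let $\pi'$ be a net policy within $\rho$ of it. Every agent reports with $\Delta\le b$. On $\mathcal G$, pass from $\hat E_i^\pi$ to $\bar E_i^{\pi'}$, then to $E_i^{\pi'}$, and then to $E_i^\pi$. For every $f$ this gives
\[
\frac1N\sum_i(\hat E_i^\pi F_f-E_i^\pi F_f)\le B(2Hb+3H^2\rho)+2B\sqrt{\frac{H\Lambda}{Nn}}+BH\rho
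\le2B\sqrt{\frac{H\Lambda}{Nn}}+3BHb,
\]
where we used $4H\rho\le b$. Now (\ref{dual}) and Lemma~\ref{smooth} give (\ref{error}).

\smallskip\noindent\textbf{Number of episodes.}
Fix an agent. Call an episode run with policy $\pi$ \emph{useful} if, when it starts, some $(h,x)$ satisfies
\begin{equation}\label{useful}
D_{h,x}<n\quad\text{and}\quad\nu_h^\pi(x)\ge\frac{D_{h,x}+1}{2n}.
\end{equation}
On $\mathcal G$, every episode in the while loop is useful. Indeed, if $\Delta>b$, one of the $HZ$ terms of (\ref{deficit}) exceeds $4H\Lambda/n$. For that term, Lemma~\ref{stable} and (\ref{mult}) give
\[
D_{h,x}+4H\Lambda<n\hat\nu_h^\pi(x)\le2n\nu_h^\pi(x)+2H\Lambda+3.
\]
As $\Lambda\ge2$ and $\hat\nu_h^\pi(x)\le1$, this implies (\ref{useful}).

We now count useful episodes, without conditioning on $\mathcal G$. For each one, choose the first $(h,x)$ satisfying (\ref{useful}). Let $\xi=1/(D_{h,x}+1)$ if the episode visits $(h,x)$, and $\xi=0$ otherwise. Usefulness and the chosen pair are determined by the past, and $\E[\xi\mid\text{past}]\ge1/(2n)$. Since $e^{-\xi}\le1-\xi/2$, the running product of $e^{1/(4n)-\xi}$ over useful episodes is a nonnegative supermartingale.

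Each positive $\xi$ lengthens its list, so always $\sum\xi\le HZ(1+\log n)\le H\Lambda$. After $8nH\Lambda$ or more useful episodes, the product would be at least $e^{H\Lambda}$. By the maximal inequality, this has probability at most $e^{-H\Lambda}\le\delta/(4N)$. Otherwise, on $\mathcal G$, the agent runs at most $E_0=9nH\Lambda$ episodes, including the first $n$.

\smallskip\noindent\textbf{Number of transitions.}
Among the first $\lceil2\Gamma E_0\rceil\le19\Gamma nH\Lambda$ restart coins, the number of restarts is binomial with mean at least $2E_0$. It is below $E_0$ with probability at most $e^{-E_0/4}\le\delta/(4N)$. A union bound over agents completes the proof.\qed

\subsection{Proof of Theorem~\ref{main}}
Work on the event of Proposition~\ref{critic}. The three terms of (\ref{error}) are at most $\sqrt\eps/16$, $\sqrt\eps/16$ and $\sqrt\eps/8$. So $\|g_k-\nabla J(\theta_k)\|\le\sqrt\eps/4$ in every round. If the server stops, then $\|\nabla J(\theta_k)\|\le\sqrt\eps$. If it continues, the error is at most $\|g_k\|/3$, and
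\[
J(\theta_{k+1})-J(\theta_k)\ge\frac{\langle\nabla J(\theta_k),g_k\rangle}{L}-\frac{\|g_k\|^2}{2L}\ge\frac{\|g_k\|^2}{6L}\ge\frac{3\eps}{32L}.
\]
Since $J\in[0,1]$, there are at most $11L/\eps$ updates. Finally, $H$ and $B$ are $\tilde O(\Gamma)$, and $\Lambda$ depends only logarithmically on $n$. Hence $\Lambda=\tilde O(Z)$ and
\[
n=\tilde O\left(\frac{C_\psi^2\Gamma^3Z}{N\eps}+\frac{C_\psi\Gamma^4Z^2}{\sqrt\eps}\right).
\]
Substituting into $19\Gamma nH\Lambda$ gives the bound on $K$.\qed

\subsection{Proof of Theorem~\ref{large}}
Let $u=\min\{1,d\sqrt\eps\}$, and let $h\ge0$ be the largest integer with $|A|^h\le1/u$. Because $\gamma\le|A|^{-\beta}$ and $\beta\le1/2$,
\begin{equation}\label{scales}
\gamma^{2h}\le\gamma^{-2}u^{2\beta},\qquad \max_{t\le h}\gamma^{2t}|A|^t\le u^{2\beta-1},\qquad u^{2\beta}\ge\sqrt\eps.
\end{equation}
Choose $H>h$ of order $\log(1/\eps)$ such that the squared truncation error in Lemma~\ref{smooth} is at most $\eps/24$. Set
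\begin{gather*}
C_Y=\gamma^hHC_\psi,\qquad L_Y=\gamma^hH(2L_\psi+HC_\psi^2),\qquad \alpha=1/(2L),\qquad R=\lceil8L/\eps\rceil,\\
q=\lceil\eps^{-1/2}\rceil,\qquad n_1=\lceil24C_Y^2/\eps\rceil,\qquad n_2=\lceil2qL_Y^2/L^2\rceil.
\end{gather*}
Let $g^{\le}$ and $g^{>}$ be the sums of the terms $t\le h$ and $h<t\le H$ of (\ref{pg}), averaged over agents.

\smallskip\noindent\textbf{Late steps.}
Under their sampling laws, $\E Y_\theta=g^>(\theta)$ and $\E U_{\theta,\theta'}=g^>(\theta)-g^>(\theta')$. We have $\|Y_\theta\|\le C_Y$ and $\|U_{\theta,\theta'}\|\le2C_Y$. Using $2|p-p'|/(p+p')\le|\log(p/p')|$, we also get
\[
\|U_{\theta,\theta'}\|\le2\|Y_\theta-Y_{\theta'}\|+C_Y|\log(p_\theta/p_{\theta'})|\le L_Y\|\theta-\theta'\|.
\]
Within each period, $y_k-g^>(\theta_k)$ is a martingale. Summing the variances of its increments gives
\begin{equation}\label{tail}
\sum_{k<R}\E\|y_k-g^>(\theta_k)\|^2\le\frac{RC_Y^2}{n_1}+\frac{qL_Y^2\alpha^2}{n_2}\sum_{k<R}\E\|v_k\|^2\le\frac{R\eps}{24}+\frac18\sum_{k<R}\E\|v_k\|^2.
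\end{equation}

\noindent\textbf{Early steps.}
If $h=0$, take $\bar X=0$ and draw no trajectories for it. Otherwise $u=d\sqrt\eps$. Under uniform actions, $\E X_\theta=g^\le(\theta)$. The likelihood ratio in the $t$-th term has mean one and is at most $|A|^t$, so its second moment is at most $|A|^t$. By (\ref{scales}),
\[
\|X_\theta\|\le HC_\psi/u,\qquad \E\|X_\theta\|^2\le H^4C_\psi^2\gamma^{-2}u^{2\beta-1},
\]
and $X_\theta$ is $(HL_\psi+H^2C_\psi^2)/u$-Lipschitz in $\theta$. Since $\|v_k\|\le HC_\psi/u+2qC_Y$, all iterates lie in a deterministic ball $\mathcal B$ of radius polynomial in $1/\eps$.

Apply Bernstein's inequality to $\langle e,\bar X_\theta\rangle$, with $e$ in a $\frac12$-net of the unit sphere and $\theta$ in a net of $\mathcal B$. Take both the mesh and the total failure probability polynomially small in $\eps$. There are $\exp(\tilde O(d))$ pairs. The Lipschitz bound controls points outside the net, and the uniform bound on $X_\theta$ controls the failure event. This gives
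\[
\E\sup_{\theta\in\mathcal B}\|\bar X_\theta-g^\le(\theta)\|^2\le\tilde O\left(\frac{du^{2\beta-1}}{n}+\frac{d^2}{u^2n^2}\right)+\frac\eps{48}.
\]
As $d/u=\eps^{-1/2}$ and $u^{2\beta}\ge\sqrt\eps$, some $n=\tilde O(u^{2\beta}\eps^{-3/2})$ makes this at most $\eps/24$.

\smallskip\noindent\textbf{Ascent.}
Smoothness with $\alpha=1/(2L)$ and $J\in[0,1]$ give
\[
\sum_{k<R}\|\nabla J(\theta_k)\|^2\le4L+\sum_{k<R}\|v_k-\nabla J(\theta_k)\|^2-\frac12\sum_{k<R}\|v_k\|^2.
\]
The squared error of $v_k$ is at most three times the sum of the squared early, late and truncation errors. The negative term absorbs the last term of (\ref{tail}). Hence $\E\|\nabla J(\hat\theta)\|^2\le4L/R+3\eps/8\le\eps$.

By (\ref{scales}), the number of trajectories is $n+\lceil R/q\rceil n_1+Rn_2=\tilde O(u^{2\beta}\eps^{-3/2})$ at most. Each has $H$ steps and is run by a given agent with probability $1/N$.\qed

\subsection{Proof of Theorem~\ref{lower}}
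Notation in this subsection is local. The letters $c,C$ denote positive absolute constants that may change between occurrences. Let $m=\lceil\log_2(16T^3)\rceil$. An instance is indexed by keys $u=(u_1,\dots,u_T)$ with $u_j\in\{\pm1\}^m$. It will have $M+1$ actions, listed in Step~3, where $2T+7\le M\le CmT2^m$.

Let $\sigma$ be the smooth step equal to $0$ on $(-\infty,0]$, to $1$ on $[1,\infty)$, and to $(1+e^{1/y-1/(1-y)})^{-1}$ on $(0,1)$. It satisfies
\begin{equation}\label{step}
\sigma(y)+\sigma(1-y)=1,\qquad \sigma'\ge\sigma(1-\sigma),\qquad |\sigma'|+|\sigma''|\le P\sigma+1/M,\quad P=Cm^4.
\end{equation}
The second property follows from $\sigma'=\sigma(1-\sigma)(y^{-2}+(1-y)^{-2})$. For the third, on $(0,\frac12]$ we have $|\sigma'|+|\sigma''|\le C\sigma/y^4$ and $\sigma\le e^{2-1/y}$. This is at most $1/M$ for $y\le1/(C\log M)$, and at most $P\sigma$ for larger $y$. On $[\frac12,\infty)$ the derivatives are bounded and $\sigma\ge\frac12$.

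\medskip\noindent\textbf{Step 1: a function whose stationary points reveal $u_T$.}
Let $d_0=6m+1$. Write $x=(t,z^0,\dots,z^5)\in\R^{d_0}$, with $t\in\R$ and six \emph{registers} $z^j\in\R^m$, whose superscripts are read modulo $6$. Put $p(y)=\sigma(\frac12+y)$ and $q(y)=\sigma(\frac12+\frac y4)$. For $1\le j\le T$, define the \emph{gate} and the \emph{hint}
\[
G_j=\prod_{l=1}^mp(u_{j,l}z^j_l),\qquad I_j=\frac1m\sum_{l=1}^mq(u_{j,l}z^j_l).
\]
Set $G_0=1$ and $G_{T+1}=0$, and set $I_j=0$ for $j\notin\{1,\dots,T\}$. Define
\begin{gather*}
\omega_0(t)=\sigma(1-t),\qquad\omega_j(t)=\sigma(t-j+1)\sigma(j+1-t)\quad(j\ge1),\\
\kappa_j(t)=\sigma(t-j+2)\sigma(j+2-t),\qquad \ell(t)=(2t+5)\sigma(t+2).
\end{gather*}
Let $\varphi$ be the even function with $\varphi(0)=0$ and $\varphi'(y)=\sigma(2y-1)$ for $y\ge0$. With $c_0=1/(24\sup\sigma')$, set
\[
\Phi_u(x)=\sum_{j=0}^TG_j\Big[\ell(t)\omega_j(t)+c_0\kappa_j(t)(I_{j-1}+I_j+I_{j+1})\Big],\qquad
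g_u(x)=\Phi_u(x)-\sum_{l=1}^{d_0}\varphi(x_l).
\]
Then $0\le\Phi_u\le2T+8\le6T$, and $\partial_l\Phi_u=0$ wherever $|x_l|\ge T+2$.

\begin{lemma}\label{gadget}
If $\|\nabla g_u(x)\|_\infty<c/m^5$, then $\operatorname{sign}(z^T)=u_T$.
\end{lemma}
\begin{proof}
At most two of the $\kappa_j'(t)$ are nonzero, so the hints contribute a term $e$ with $|e|\le\frac14$ to $\partial_tg_u$. For $t\le0$ we have $\partial_tg_u=\ell'-\varphi'+e\ge\frac34$. For $t\ge T+1$ we have $\partial_tg_u\le-\frac34$. Hence $t\in[j,j+1]$ for some $0\le j\le T$. With $s=\sigma(t-j)$,
\begin{equation}\label{dt}
\partial_tg_u=-\varphi'(t)+2\big((1-s)G_j+sG_{j+1}\big)+\ell s'(G_{j+1}-G_j)+e.
\end{equation}
At this $t$, only keys with indices in $\{j-2,\dots,j+3\}$ occur in $\Phi_u$, and they use distinct registers. So every term of $\Phi_u$ is nondecreasing in each signed coordinate $y=u_{i,l}z^i_l$ with $i\in\{j,j+1\}\cap\{1,\dots,T\}$.

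\emph{Case 1: $\max\{G_j,G_{j+1}\}\ge\frac18$.} Here $\kappa_j=\kappa_{j+1}=1$, so both $I_j$ and $I_{j+1}$ have coefficient at least $c_0/8$. Consider a signed coordinate $y$ as above. If $y\le-1$, then $\partial_yg_u\ge-\varphi'(y)=1$. If $-1\le y<\frac12$, then $-\varphi'(y)\ge0$ and $\partial_yg_u\ge c_0q'(y)/(8m)\ge c/m$. Both contradict the hypothesis, so all these coordinates are at least $\frac12$. For $j=T$ this is the claim. For $j<T$ it gives $G_j=G_{j+1}=1$, and then (\ref{dt}) is at least $\frac34$, a contradiction.

\emph{Case 2: $G_j,G_{j+1}<\frac18$.} Then $j\ge1$ and $\varphi'(t)=1$, so (\ref{dt}) is at most $-\frac12+\ell s'G_{j+1}$. The hypothesis forces $\ell s'G_{j+1}\ge\frac14$. In particular $j<T$ and $G_{j+1}>0$. Since $\ell\le2T+7\le M$, (\ref{step}) gives $\ell sG_{j+1}\ge1/(8P)$. For $y_l=u_{j+1,l}z_l^{j+1}$, (\ref{step}) also gives
\[
\sum_l\frac{p'(y_l)}{p(y_l)}\ge\sum_l(1-p(y_l))\ge1-G_{j+1}\ge\frac78.
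\]
Choose $l$ with $p'(y_l)/p(y_l)\ge7/(8m)$. Then $|y_l|<\frac12$, so $\varphi'(y_l)=0$ and
\[
\partial_{y_l}g_u\ge\ell sG_{j+1}\frac{p'(y_l)}{p(y_l)}\ge\frac7{64Pm}.
\]
This contradicts the hypothesis when $c$ is small.
\end{proof}

\noindent\textbf{Step 2: a bounded version.}
A return is bounded, whereas $g_u$ is not. We therefore place a copy of $\pm\Phi_u$ at every critical region of a periodic function. Let $d=2d_0$ and $R=12T\sup\sigma'\ge T+2$. Write $\theta=6Rk+y$ with $k\in\mathbb Z^d$ and $y\in[-3R,3R)^d$.

At least $d_0$ of the signs $(-1)^{k_l}$ agree. By a fixed rule, select such a sign $\varsigma(k)$ and $d_0$ coordinates having it. Let $x(\theta)$ be the restriction of $y$ to these coordinates. Define
\begin{gather*}
W(\theta)=\sum_{l=1}^d(-1)^{k_l}\big(\varphi(3R)-\varphi(y_l)\big),\qquad
\chi(\theta)=\prod_{l=1}^d\sigma(2-y_l/R)\,\sigma(2+y_l/R),\\
F_u(\theta)=W(\theta)+\varsigma(k)\chi(\theta)\Phi_u(x(\theta)).
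\end{gather*}
The function $F_u$ is smooth, because each summand of $W$ is affine across the corresponding cell boundaries and $\chi$ vanishes near them. Also $|W|\le3dR$.

If some $|y_l|>R$, then $\Phi_u$ does not locally depend on $y_l$, and $|\partial_lF_u|\ge1-6T\sup\sigma'/R=\frac12$. Otherwise $\chi=1$ and $\nabla\chi=0$, so the gradient of $F_u$ in the selected coordinates is $\varsigma(k)\nabla g_u(x(\theta))$. Let $\operatorname{key}(\theta)$ be the sign vector of the register $z^T$ of $x(\theta)$, with $\operatorname{sign}(0)=1$. This map does not depend on $u$, and Lemma~\ref{gadget} gives
\begin{equation}\label{decode}
\|\nabla F_u(\theta)\|<c/m^5\quad\Longrightarrow\quad\operatorname{key}(\theta)=u_T.
\end{equation}

\noindent\textbf{Step 3: realization by a policy class.}
We give each action $a$ a weight $f_a(\theta)\ge0$ that does not depend on $u$, and a coefficient $\rho_u(a)$ that does not depend on $\theta$. For $\varsigma\in\{\pm1\}$, a \emph{stage} $0\le j\le T$ and a \emph{guess} $v\in\{\pm1\}^m$, put
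\[
\Pi_{\varsigma,j,v}=\one\{\varsigma(k)=\varsigma\}\,\chi(\theta)\prod_lp(v_lz_l^j),
\]
where $(t,z)=x(\theta)$. A guess is \emph{correct} if $j=0$ or $v=u_j$. There are three kinds of actions, $M$ in total.
\begin{itemize}
\item A gate action $(\varsigma,j,v)$ has weight $\Pi_{\varsigma,j,v}\,\omega_j(t)\ell(t)/(2T+7)$. Its coefficient is $\varsigma(2T+7)$ if the guess is correct, and $0$ otherwise.
\item A hint action $(\varsigma,j,v,i,l,b)$, with $1\le i\le T$, $|i-j|\le1$, $l\le m$ and $b=\pm1$, has weight $\Pi_{\varsigma,j,v}\,\kappa_j(t)q(bz_l^i)/m$. Its coefficient is $\varsigma c_0$ if the guess is correct and $b=u_{i,l}$, and $0$ otherwise.
\item One base action has weight $\frac12+W/(12dR)\in[\frac14,\frac34]$ and coefficient $12dR$.
\end{itemize}
Because $p(y)+p(-y)=q(y)+q(-y)=1$, $\sum_j\omega_j\le1$ and $\sum_j\kappa_j\le4$,
\[
\sum_af_a\rho_u(a)=F_u+6dR,\qquad\sum_af_a\le1+12+1=14.
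\]
In every state, let $\pi_\theta(a)=(f_a(\theta)+1/M)/30$. Give the remaining probability, which is at least $\frac12$, to one extra action with coefficient $0$.

We check the score. On its support, a gate or hint weight is locally a product of $O(m)$ factors with values in $[0,1]$. Each factor is a constant, or $\sigma$ of an affine function of one coordinate with slope at most one in absolute value, or $(2t+5)/(2T+7)$ with $-2\le t\le T+1$. So each factor $f$ has $|f'|+|f''|\le P(f+1/M)$. The product rule gives
\[
\|\nabla f_a\|\le CmP(f_a+1/M),\qquad\|\nabla^2f_a\|\le Cm^2P^2(f_a+1/M).
\]
The base weight satisfies these bounds too, and summing over $a$ handles the extra action. Thus, for every action,
\begin{equation}\label{tame}
\|\nabla\pi_\theta(a)\|\le Cm^5\pi_\theta(a),\qquad\|\nabla^2\pi_\theta(a)\|\le Cm^{10}\pi_\theta(a).
\end{equation}
From now on, replace $\theta$ by $\theta/(Cm^5)$ in both $\pi_\theta$ and $\operatorname{key}(\theta)$. For large $C$, Assumption~\ref{ass} then holds with $C_\psi=L_\psi=1$.

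Let $n_0=\lceil NK/T^3\rceil\le2NK/T^3$ and $\lambda=c_1/(mT\sqrt{n_0})$, where $c_1$ is a small absolute constant. Since $|\rho_u|\le CmT$, we have $\mu_u(a):=\frac12+\lambda\rho_u(a)\in[\frac14,\frac34]$. The environment has states $\{0,1\}$, a uniform initial law, kernel $P_u(1|s,a)=\mu_u(a)$ and reward $r(s,a,s')=s'$. Its return is
\[
J(\theta)=\sum_a\pi_\theta(a)\mu_u(a)=\text{const}+\frac\lambda{30}F_u\big(\theta/(Cm^5)\big).
\]
Since $\lambda^2/m^{20}\ge cT/(NKm^{22})$, (\ref{decode}) gives
\begin{equation}\label{decode2}
\|\nabla J(\hat\theta)\|^2<\frac{cT}{NKm^{22}}\quad\Longrightarrow\quad\operatorname{key}(\hat\theta)=u_T.
\end{equation}

\noindent\textbf{Step 4: the last key is hard to find.}
Draw the keys independently and uniformly. The agents together make at most $NK$ adaptive pulls of Bernoulli arms with means $\mu_u(a)$, and we may assume exactly $NK$. Order these pulls sequentially, and append $n_0$ pulls of the gate action $(+1,T,\operatorname{key}(\hat\theta))$. The total is $n'=NK+n_0\le2T^3n_0$.

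Let $\tau_0=0$. For $j\ge1$, let $\tau_j$ be the first time at which $n_0$ pulls with correct guesses have been made at stages $j,\dots,T$ combined, or $\infty$ if this never happens. These times are nondecreasing in $j$, and $\operatorname{key}(\hat\theta)=u_T$ implies $\tau_T\le n'$. Put $n_1=4T^2n_0$ and
\[
\mathcal E_j=\{\tau_{j+1}\le\min(\tau_j+n_1,n')\},\qquad0\le j<T.
\]

We claim that $\Pr(\mathcal E_j)\le\frac14$. Let $\mathbb Q$ be the law of the experiment in which the mean is changed to $\frac12$ for all actions of stages above $j$, and for all stage-$j$ hint actions with $i=j+1$. Under $\mathbb Q$, the pulls are independent of $u_{j+1},\dots,u_T$. The expected number of correct pulls at stages above $j$ is therefore at most $n'2^{-m}$. By Markov's inequality,
\[
\mathbb Q(\mathcal E_j)\le n'2^{-m}/n_0\le\tfrac18.
\]
Given $u$, the time $\min(\tau_{j+1},\tau_j+n_1,n')$ is a stopping time, and the history up to it determines $\mathcal E_j$. That history has at most $n_0$ correct pulls above stage $j$, and at most $n_0+n_1$ correct pulls at stage $j$. All other pulls have the same law in both experiments. We use the chain rule and $\mathrm{KL}(\mathrm{Ber}(\frac12+y)\,\|\,\mathrm{Ber}(\frac12))\le4y^2$. The divergence between the two laws of $u$ and the stopped history is then at most
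\[
4\lambda^2\big((2T+7)^2n_0+n_0+n_1\big)\le\tfrac1{32}
\]
for small $c_1$. Pinsker's inequality gives $\Pr(\mathcal E_j)\le\frac18+\frac18$, as claimed.

If $\tau_T\le n'$, then at most $n'/n_1\le T/2$ of the gaps $\tau_{j+1}-\tau_j$ exceed $n_1$. So at least $T/2$ of the events $\mathcal E_j$ occur. Their expected number is at most $T/4$, and hence $\Pr(\tau_T\le n')\le\frac12$. Thus for some fixed $u$ the algorithm has $\operatorname{key}(\hat\theta)\ne u_T$ with probability at least $\frac12$. With (\ref{decode2}) and $m=\Theta(\log T)$, this proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor}}
Take the instance above with $T=\lfloor(NK)^{1/3}\rfloor$. Label the leaves of an $|A|$-ary tree of depth $h=\lceil\log_{|A|}(M+1)\rceil$ by its $M+1$ arms, using every arm. Split each $\pi_\theta(a)$ equally among the leaves labelled $a$.

The states are the internal nodes and two absorbing states. The agent starts at the root, and actions move deterministically down the tree. Choosing a leaf labelled $a$ leads to the first absorbing state, with reward $1$, with probability $\mu_u(a)$, and to the second otherwise. All other rewards are zero.

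At an internal node, the policy picks each child with its conditional probability under the law on leaves. At absorbing states it is uniform. The bounds (\ref{tame}) are preserved by nonnegative combinations, and each conditional probability is a ratio of two such combinations. So Assumption~\ref{ass} holds with $C_\psi=L_\psi=1$ after a further rescaling by a constant.

Each transition reveals at most one pull. The return is multiplied by $(1-\gamma)\gamma^{h-1}\ge(1-\gamma)(M+1)^{-\beta}$, where $M=\tilde O(T^4)$. By Theorem~\ref{lower}, with probability at least $\frac12$ the squared gradient is
\[
\tilde\Omega\big(T^{1-8\beta}/(NK)\big)=\tilde\Omega\big((NK)^{-(2+8\beta)/3}\big).
\]
Solving for $K$ gives the first claim. The second follows from $3/(2+8\beta)\ge\frac32-6\beta$ and Theorem~\ref{large}.\qed

\end{document}
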